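# Sharp worst-case formation time for link-preserving agents that stop during sensing outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case formation time is determined for planar point agents that must keep every formation link within sensing range and must stop whenever one of their links is not sensed. Each agent senses all of its links in at least one of any $n\ge2$ consecutive switching intervals. For a configuration of radius $\rho\ge2$ with links of length at most $\ell<1$, in units of the sensing radius, let $T$ solve $\ell T\coth(\operatorname{artanh}(\ell)/T)=\rho^2$. A transfer between configurations with values $T_0$ and $T_1$ takes $(n-1)(T_0+T_1)$ intervals in the worst case, up to an additive $5(n-1)$. The upper bound is attained by a collision-free controller with preplanned waypoints. The lower bound allows unlimited speed, memory and information. With arbitrary initial slack and a fixed slack in the target, the worst case over formation graphs of hop radius $r$ is $(n-1)(r^2+O(r))$.

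## I. Introduction

Agents with a limited sensing range can use their neighbors for feedback only while those neighbors stay close. Many formation controllers therefore keep a prescribed set of links shorter than the sensing radius [2], [3]. In [1], Cheng, Kan, Rosenfeld and Dixon extended this approach to links that fail intermittently. Their controller follows a navigation function while an agent senses all of its formation neighbors, and holds the agent still otherwise. An ultimate error bound is stated for the case in which each agent has a complete view once in every $n$ switching intervals. However, no convergence time is given, which leaves open how much a better controller could gain under the same stopping rule.

Running times have mostly been studied for gathering. In [4] and [5], bounds were obtained for particular algorithms, including the circumcenter rule of [6]. The closest result is in [7], where gathering a swarm of diameter $\Delta$ is shown to take $\Theta(\Delta^2)$ synchronous rounds in the worst case for a class of contracting protocols. That lower bound uses a ring and requires each robot to stay in the convex hull of its neighborhood. Rings can be gathered in linear time by robots with visible states [8]. In [9], link-preserving convergence was shown to be possible under bounded asynchrony, but the emphasis is on solvability. In [10], connected reconfiguration of sufficiently thick grid shapes was solved within a constant factor of the optimal time, but links may be exchanged and there are no outages. Sufficient conditions for safe finite-time formation transitions are given in [11].

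This paper determines the worst-case formation time under the stopping rule and sensing condition of [1], up to an additive $5(n-1)$ intervals. The lower bound places no restriction on the speed, memory or information of the agents. The cost of contracting or expanding a configuration of radius $\rho\ge2$ with links at most $\ell$ has order
$$(n-1)\,\rho\,\min\Big\{\rho,\sqrt{\log\tfrac{2}{1-\ell}}\Big\},$$
and its leading constant is found throughout the transition from linear to quadratic growth. Because the outages are adversarial and the links are fixed, no claim is made about synchronous gathering.

The lower bound uses the classical idea of certifying a cable network by positive stresses [12], [13]. It is applied to positions sampled at different times, as in a distributed snapshot [14]. The new ingredients are an optimal radial contraction and a cable network that certifies its optimality.

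Section II formulates the problem, and Section III develops the controller. Section IV proves link preservation and shows that the stopping rule is forced for a class of memoryless feedback laws. Section V proves the main result, and Section VI evaluates it numerically.

## II. Problem Formulation

Consider $N\ge2$ point agents in the plane, identified with $\mathbb C$, with kinematics
$$\dot q_i=u_i,\qquad i\in\mathcal V=\{1,\dots,N\}.\tag{1}$$
The sensing radius is normalized to $1$. The plane may contain finitely many point obstacles. A collision is a coincidence of two agents, or of an agent and an obstacle.

A connected undirected *formation graph* with neighbor sets $\mathcal N_i^f$ is given. Its edges are called *links* and must satisfy
$$|q_i(t)-q_j(t)|<1,\qquad j\in\mathcal N_i^f,\quad t\ge t_0.\tag{2}$$
A link within range may still fail to be sensed. Let $\mathcal V_f(t)$ be the set of agents that sense all of their links at time $t$. The stopping rule of [1] is
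$$u_i(t)=0,\qquad i\notin\mathcal V_f(t).\tag{3}$$
A continuous motion satisfying (2) and (3) is called *admissible*.

The objective is to reach a target configuration $p$ up to translation. The formation error is
$$E(q)\triangleq\min_{z\in\mathbb C}\max_{i\in\mathcal V}|q_i-p_i-z|.$$
If the graph has radius at most $r$ (i.e., some agent is within $r$ hops of all others), then some link has relative position error at least $E(q)/r$.

A configuration has *type* $(\rho,\ell)$ if its points are distinct, lie in a closed disk of radius $\rho$, and give every link length at most $\ell$. For $\rho\ge2$ and $0<\ell<1$, put $\theta\triangleq\operatorname{artanh}\ell$ and define $T=T(\rho,\ell)>0$ by
$$\ell\,T\coth(\theta/T)=\rho^2.\tag{4}$$
The left side increases from $0$ to $\infty$, so $T$ is unique. Property 1 in the appendix gives
$$\rho\le T\le\min\big\{\rho^2,\rho\sqrt{\theta/\ell}\big\}\le2T,\qquad \lim_{\ell\to1}T=\rho^2.\tag{5}$$

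**Assumption 1.** The sensing graph is undirected and is constant on intervals $I_k=[t_k,t_{k+1})$, $k\ge0$, of length at least $\tau>0$. Consecutive intervals may carry the same graph.

**Assumption 2.** For a given integer $n\ge2$, every agent belongs to $\mathcal V_f$ during at least one of any $n$ consecutive intervals. The sensing sequence is otherwise arbitrary.

**Assumption 3.** The initial configuration avoids the obstacles and has type $(\rho_0,\ell_0)$, and the target has type $(\rho_1,\ell_1)$. Here $\rho_0,\rho_1\ge2$ and $\ell_0,\ell_1\in(0,1)$. The corresponding solutions of (4) are denoted by $T_0$ and $T_1$.

## III. Control Development

The network is contracted toward a point and then expanded into the target. The paths are designed so that a link remains short even when one endpoint lags behind the other.

Let $\xi$ have type $(\rho,\ell)$, with its disk centered at the origin. Put $x_i\triangleq\xi_i/\ell$ and
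$$\omega\triangleq\coth\frac\theta T,\qquad\lambda\triangleq\frac1{\omega^2-1},\qquad\mu\triangleq\frac\theta T+\lambda\omega .$$
The line $\mu-\lambda v$ is tangent at $v=\omega$ to the convex function $\operatorname{arcoth}v$, so
$$\mu-\lambda v\le\operatorname{arcoth}v,\qquad v>1.\tag{6}$$
For $s\in\mathbb R$, let $\theta_i(s)$ be the point of $[0,\theta]$ nearest to the unique real solution $\vartheta$ of
$$\vartheta+\lambda|x_i|^2\tanh\vartheta=\mu s.\tag{7}$$
The contraction path of $\xi$ is
$$C_i^\xi(s)\triangleq\tanh(\theta_i(s))\,x_i.$$
It vanishes for $s\le0$. It equals $\xi_i$ for $s\ge T$, because (4) gives $\theta+\lambda|x_i|^2\ell\le\theta+\lambda\rho^2/\ell=\mu T$.

Choose the origin and translate $p$ so that both disks in Assumption 3 are centered at $0$. Define
$$Y_i(s)\triangleq C_i^{q(t_0)}(T_0-s)+C_i^p(s-T_0-1).$$
With $D\triangleq T_0+T_1+1$ and $K_0\triangleq\lfloor(n-1)D\rfloor+1$, the nominal waypoints are
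$$Y_i^k\triangleq Y_i(kD/K_0),\qquad k\ge0.\tag{8}$$
Thus $Y_i^0=q_i(t_0)$, and $Y_i^k=p_i$ for $k\ge K_0$. On $I_k$ the controller is
$$u_i(t)=\begin{cases}\big(Y_i^{k+1}-q_i(t_k)\big)/\tau,& i\in\mathcal V_f(t),\ t<t_k+\tau,\\ 0,&\text{otherwise.}\end{cases}\tag{9}$$
The waypoints are planned from the initial configuration, and the agents must know the current interval index. No knowledge of future outages is used.

## IV. Connectivity Analysis

For real $g,g'$ and points $x,x'$, expanding both sides shows that
$$|gx-g'x'|^2=gg'|x-x'|^2+(g-g')\big(g|x|^2-g'|x'|^2\big).\tag{10}$$

**Lemma 1.** *If $i$ and $j$ are linked and $|s-s'|<1$, then $|C_i^\xi(s)-C_j^\xi(s')|<1$.*

*Proof.* Put $a=\theta_i(s)$ and $b=\theta_j(s')$, and assume by symmetry that $a\ge b$. Let $g=\tanh a$, $g'=\tanh b$ and $v=g|x_i|^2-g'|x_j|^2$. Since $|x_i-x_j|\le1$, by (10) it suffices to prove
$$gg'+(g-g')v<1.\tag{11}$$

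*Case 1.* Suppose $a=b$ or $v\le1$. The left side of (11) is at most $gg'+g-g'=1-(1-g)(1+g')<1$.

*Case 2.* Suppose $a>b$ and $v>1$. Then $a>0$ and $b<\theta$, so (7) gives
$$a+\lambda g|x_i|^2\le\mu s,\qquad b+\lambda g'|x_j|^2\ge\mu s'.$$
Subtracting and using (6) yields $a-b<\mu-\lambda v\le\operatorname{arcoth}v$. Hence $(g-g')/(1-gg')=\tanh(a-b)<1/v$, which is (11). ∎

**Lemma 2.** *Under Assumption 3, there is an arbitrarily small perturbation of the waypoints with the following property. For every sensing sequence satisfying Assumptions 1 and 2, the controller (9) produces an admissible, collision-free motion with speeds below $2/\tau$, and $E(q(t))=0$ for $t\ge t_{K_0+n-1}$.*

*Proof.* If $|s-s'|<1$, then either both numbers are at most $T_0+1$ or both are at least $T_0$. The same summand therefore vanishes in $Y_i(s)$ and $Y_j(s')$. Since $(n-1)D/K_0<1$, Lemma 1 gives
$$|Y_i^k-Y_j^l|<1\qquad\text{for }j\in\mathcal N_i^f,\ |k-l|\le n-1.\tag{12}$$
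Regard the waypoints with $0<k<K_0$ as free parameters, together with a translation $z$ for which $Y_i^k=p_i+z$ when $k\ge K_0$. Then (12) consists of finitely many strict inequalities, and it holds on a neighborhood of the nominal parameters.

By Assumption 2, at time $t_k$ every agent is at a waypoint with index in $[k-n+1,k]$. Thus (12) gives (2) at every $t_k$. During $I_k$ the configuration is a convex combination of $q(t_k)$ and $q(t_{k+1})$, so (2) holds throughout. From $t_{K_0+n-1}$ onward, all indices are at least $K_0$. Both ends of a move of agent $i$ during $I_k$ are at distance less than $1$ from $Y_j^k$ for any neighbor $j$, which gives the speed bound.

It remains to exclude collisions. Replace indices above $K_0$ by $K_0$. A collision between agents $i\ne j$ implies
$$(1-c)Y_i^a+cY_i^{a'}=(1-c)Y_j^b+cY_j^{b'}$$
for some $c\in(0,1)$ and four indices that differ by at most $n$. Agents at waypoints are covered by taking $a=a'$ or $b=b'$.

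If some index is strictly between $0$ and $K_0$, the equation determines that waypoint as a smooth function of $c$ and the other parameters. Two real coordinates are then determined by one additional real variable, so these parameter values form a null set. Otherwise all four indices are equal, since $K_0>5(n-1)\ge n$. The equation then fails because the initial points are distinct, as are the target points.

The same argument applies to an obstacle, except that indices equal to $K_0$ exclude a single value of $z$. There are finitely many index patterns, so almost every parameter value in the neighborhood works for all sensing sequences at once. ∎

The next lemma shows that (3) is more than a design choice. A *memoryless relative feedback* has the form
$$u_i=f_i^S\big((q_j-q_i)_{j\in S}\big),$$
where $S$ is the set of agents currently sensed by $i$. Each $f_i^S$ is locally Lipschitz on tuples of distinct nonzero vectors of length less than $1$, and may depend on the graph and the target. The feedback is *safe* if its solutions satisfy (2) from every configuration of distinct points with links shorter than $1$, under every sensing sequence satisfying Assumptions 1 and 2.

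**Lemma 3.** *Let the formation graph be triangle-free, and let there be no obstacles. For every safe memoryless relative feedback, there is a constant $v\in\mathbb C$ such that $f_i^S\equiv v$ for all $i$ and all $S\subsetneq\mathcal N_i^f$.*

*Proof.* Let $v_j=f_j^\varnothing$. Fix $i$, $S\subsetneq\mathcal N_i^f$ and $j\in\mathcal N_i^f\setminus S$. Suppose $f_i^S\ne v_j$ at some positions of $S\cup\{i\}$.

Let only the links from $i$ to $S$ be sensed during $I_0$, and let all links be sensed afterwards. During $I_0$, the agents of $S\cup\{i\}$ evolve independently of the others. For some $t$ slightly above $t_0$,
$$d\triangleq q_i(t)-q_i(t_0)-(t-t_0)v_j\ne0.$$
Start $j$ at an unoccupied point $q_i(t_0)-(1-\varepsilon)d/|d|$ with $0<\varepsilon<\min\{1,|d|\}$. Start all remaining agents at distinct points sufficiently near $q_i(t_0)$. Since the graph is triangle-free, no link joins two members of $S\cup\{j\}$, so all links are initially shorter than $1$. However, $|q_i(t)-q_j(t)|=1-\varepsilon+|d|>1$, a contradiction.

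Hence $f_i^S\equiv v_j$. Taking $S=\varnothing$ gives $v_i=v_j$ on every link, and the graph is connected. ∎

## V. Convergence Analysis

**Definition 1.** A *web* is a finite graph with levels $1,\dots,M$ whose edges join only consecutive levels. Level $1$ is a single vertex, called the *root*, and level $M$ is called the *rim*. A *placement* assigns a point of the plane to each vertex.

The following lemma is proved in the appendix.

**Lemma 4.** *Let $\rho\ge2$, $0<\ell<1$ and $M=\lfloor T(\rho,\ell)\rfloor-1$. There is a web with $M$ levels and $O((\rho/\ell)^{13})$ vertices, and a placement $Z$ with all $|Z_v|<\rho$ and all edges shorter than $\ell$, with the following property. If a placement $y$ has edges of length at most $1$ and satisfies $|y_v-Z_v|\le\eta$ on the rim, then*
$$\operatorname{Re}y_{\rm root}\ge1-\frac{\eta}{1-\ell^2}.\tag{13}$$

Fix $n$ and the two types in Assumption 3. Let $K^*$ be the least $K$ such that every instance of these types has a controller which, for all sensing sequences satisfying Assumptions 1 and 2, produces an admissible collision-free motion with $E(q(t_K))=0$. The main result can now be stated.

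**Theorem 1.** *Under Assumptions 1–3, the following statements hold.*

*(a) On every formation graph, the controller (9) with the waypoints of Lemma 2 reaches the target by an admissible collision-free motion within $\lfloor(n-1)(T_0+T_1+2)\rfloor+1$ intervals.*

*(b) Let $J=\lceil\max\{\rho_0/\ell_0,\rho_1/\ell_1\}\rceil$. There is an obstacle-free instance, with initial configuration $q^\circ$, on a triangle-free graph with radius at most $J$ and $O(J^{14})$ agents. There is also a sensing sequence, in which each link fails at most once, such that every admissible motion with $\max_i|q_i(t_0)-q_i^\circ|\le(1-\ell_0^2)/4$ satisfies*
$$E(q(t))>1-\ell_1^2\quad\text{for }t_0\le t\le t_{K_1},\qquad K_1\triangleq(n-1)\big(\lfloor T_0\rfloor+\lfloor T_1\rfloor-3\big).$$

*Consequently,*
$$\big|K^*-(n-1)(T_0+T_1)\big|\le5(n-1).$$

*Proof.* Part (a) is Lemma 2. The final estimate follows from (a) and (b), so it remains to prove (b).

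*The graph.* For $a=0,1$, let $W_a$ be the web given by Lemma 4 for $(\rho_a,\ell_a)$, with $M_a$ levels and placement $Z^a$. Identify the roots of $W_0$ and $W_1$. Take two copies of the resulting graph, indexed by $\epsilon=\pm1$, with roots $o_\epsilon$.

Add a hub, and join it to each web vertex by a separate path of $J$ links, called a spoke. Since $J\ge3$, the graph is triangle-free. It has the stated radius and size.

Assign level $m$ of $W_0$ to *layer* $M_0-m$, and level $m$ of $W_1$ to layer $M_0+m-2$. The layers are $0,\dots,L-1$, where $L=M_0+M_1-1=K_1/(n-1)$. Every web edge joins consecutive layers.

*The configurations.* In copy $\epsilon$ of the initial configuration, place $W_0$ according to $\epsilon Z^0$, and put all of $W_1$ at the root's position. In the target, place $W_1$ according to $-\epsilon Z^1$, and put all of $W_0$ at the root's position. In both, put the hub at $0$ and space each spoke evenly along a segment.

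All radius and link length bounds are strict. The points can therefore be made distinct, with these bounds preserved, by perturbations of size at most $(1-\ell_0^2)/4$ and $(1-\ell_1^2)/4$, respectively. This defines $q^\circ$ and $p$.

*The outages.* Only formation links are sensed. Put $s_k=t_{k(n-1)}$. During $[s_k,s_{k+1})$, for $0\le k<L$, the spoke link incident to each vertex of layer $k$ fails. There are no other failures. Each agent is outside $\mathcal V_f$ for at most one run of $n-1$ intervals, so Assumption 2 holds.

*The error.* Fix an admissible motion and a time $t\in[t_0,s_L]$. A vertex $v$ of layer $k$ is stationary on $[s_k,s_{k+1}]$, so
$$y_v\triangleq q_v(\min\{t,s_k\})=q_v(\min\{t,s_{k+1}\}).$$
The two ends of every web edge are thus evaluated at a common time. By (2), all web edges of $y$ are shorter than $1$. Moreover, $y$ agrees with $q(t_0)$ on the rims of $W_0$ and with $q(t)$ on the rims of $W_1$.

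Apply (13) to $\epsilon y$ on each copy of $W_0$, with $\eta=(1-\ell_0^2)/2$. Adding the two inequalities gives
$$\operatorname{Re}(y_{o_{+1}}-y_{o_{-1}})\ge1.$$
Let $z$ attain the minimum in $E=E(q(t))$. Apply (13) to $-\epsilon(y-z)$ on each copy of $W_1$, with $\eta=E+(1-\ell_1^2)/4$. Adding again gives
$$-\operatorname{Re}(y_{o_{+1}}-y_{o_{-1}})\ge\frac32-\frac{2E}{1-\ell_1^2}.$$
Together these inequalities imply $E\ge\frac54(1-\ell_1^2)$. ∎

Part (b) concerns all admissible motions, so it covers a central planner that knows every future outage. It also covers every safe memoryless relative feedback, whether or not (3) is imposed. Indeed, by Lemma 3 the motion $q_i(t)-(t-t_0)v$ is admissible for the sensing sequence above, and $E$ is invariant under translation.

In [1], the target links have a fixed buffer $\delta_2$, whereas the initial links need only be within range. The next result treats that setting.

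**Corollary 1.** *Fix $\delta_2\in(0,1)$ and let $r\ge2/(1-\delta_2)$ be an integer. Consider all instances with graph radius at most $r$, collision-free initial and target configurations, initial links shorter than $1$, and target links at most $1-\delta_2$. Under Assumptions 1 and 2, the worst-case number of intervals needed by admissible motions is*
$$(n-1)\big(r^2+O(r)\big),$$
*where the implied constant depends only on $\delta_2$. For some instance and sensing sequence, every admissible motion has $E>\delta_2$ throughout the first $(n-1)((r-1)^2-2)$ intervals.*

*Proof.* Every such instance has types $(r,\ell_0)$ and $(r,1-\delta_2)$ for some $\ell_0<1$. By (5), $T_0\le r^2$ and $T_1=O(r)$, so part (a) gives the upper bound.

For the lower bound, take $\rho_0=r-1$, $\rho_1=2$ and $\ell_1=1-\delta_2$. Choose $\ell_0$ so close to $1$ that $\rho_0/\ell_0\le r$ and $T_0>\rho_0^2-1$. Then $J\le r$, $T_1\ge2$ and $1-\ell_1^2>\delta_2$, so part (b) applies. ∎

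No choice of gains or navigation function in a link-preserving controller of the form used in [1] can avoid this delay. The further assumptions of [1] do not remove the examples. The delay occurs on an open set of initial conditions, and the collision radius of [1] may be taken smaller than all initial and target separations. If all links must be sensed at $t_0$, a fully sensed interval can be put in front. For a given feedback law, this interval can be made so short that the agents remain in the neighborhood allowed in part (b).

## VI. Numerical Example

Solving (4) for $\rho=10$ gives the following values.

| Slack $1-\ell$ | $10^{-1}$ | $10^{-3}$ | $10^{-6}$ | $10^{-24}$ | $\to0$ |
|---|---|---|---|---|---|
| $T(10,\ell)$ | 12.8 | 19.4 | 26.6 | 50.4 | $\to100$ |

The dependence on the slack is weak. By (5), the quadratic regime requires a slack that is exponentially small in $\rho^2$. It governs any guarantee that is uniform over all initial configurations within range, while any fixed margin on the initial and target links restores linear time.

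## VII. Conclusion

For point agents that preserve their links and stop during outages, the worst-case formation time is given by the scalar equation (4), up to an additive $5(n-1)$ intervals. Preplanned waypoints remove the residual error of [1] in finite time, and no controller under the same rule improves their worst-case time by more than $8(n-1)$ intervals.

The hard networks are large and dense, and the controller guarantees no fixed clearance between agents. The optimal time for agents of positive size is not determined here. Nor is it determined whether purely local feedback can attain the bound.

## Appendix

This appendix proves (5) and Lemma 4. Throughout, $\rho\ge2$ and $0<\ell<1$.

**Property 1.** *The estimates in (5) hold.*

*Proof.* The left side of (4) equals $1$ at $T=1$, so $T>1$. By concavity and monotonicity of $\tanh$, it follows that $\ell/T\le\tanh(\theta/T)\le\ell$. This gives $\rho\le T\le\rho^2$. The inequalities $1/x<\coth x<1+1/x$ give
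$$\ell T^2/\theta<\rho^2<\ell T+\ell T^2/\theta.$$
The left inequality gives $T\le\rho\sqrt{\theta/\ell}$. If $U$ denotes the minimum in (5), the right inequality gives $1<T/U+(T/U)^2$, so $U\le2T$. It also gives $T>\rho^2-\rho^4/\theta$, which proves the limit. ∎

To construct the web, put
$$M=\lfloor T\rfloor-1\ge1,\qquad h=\coth(\theta/M),\qquad\kappa=\frac1{2hM^2}.$$
For $0\le m<M$, choose any
$$h_m\in H_m\triangleq[\,h+(M-m)\kappa,\ h+(M-m+1)\kappa\,].$$
The choices are fixed in Property 4. Starting from $w_0=g_0=0$, define
$$w_{m+1}=w_m+h_m,\qquad g_{m+1}=\frac{1+g_mh_m}{g_m+h_m},\qquad P_m=\sqrt{w_mg_m}.\tag{14}$$
This recursion is the equality case of (11), since it gives
$$(g_{m+1}-g_m)h_m=1-g_mg_{m+1}.\tag{15}$$

The choice of the intervals $H_m$ ensures
$$h<h_{M-1}\le\dots\le h_0\le h+\frac1{hM}\le2h,\qquad h_0-h_{M-1}\le\frac1{2h}\le\frac1{h_0}=g_1.\tag{16}$$
Since $\operatorname{artanh}g_{m+1}=\operatorname{artanh}g_m+\operatorname{arcoth}h_m$ and $\operatorname{arcoth}h_m<\theta/M$, it follows that $0<g_1<\dots<g_M<\ell$. Also, $w_M<(M+1)h<T\coth(\theta/T)=\rho^2/\ell$. Therefore
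$$P_0=0,\qquad 1=P_1<\dots<P_M<\rho.$$
Define
$$a_m\triangleq P_m^2-P_{m-1}^2+1\quad(1\le m\le M),\qquad b_m\triangleq P_{m+1}^2-P_m^2-1\quad(1\le m<M).$$

**Property 2.** *For $1\le m<M$, $\;0<b_m<a_m\le2P_m$.*

*Proof.* Substituting (14) and its inverse $g_{m-1}=(g_mh_{m-1}-1)/(h_{m-1}-g_m)$ gives
$$a_m=\frac{w_m(1-g_m^2)+g_m(h_{m-1}^2-1)}{h_{m-1}-g_m},\qquad b_m=\frac{w_m(1-g_m^2)+g_m(h_m^2-1)}{h_m+g_m}.\tag{17}$$
All numerators and denominators are positive. By (16), the first numerator is at least the second, and the first denominator is smaller than the second. Hence $0<b_m<a_m$.

Finally, $a_1=2=2P_1$. If $a_m\le2P_m$, then $b_m<2P_m$, so $0<P_{m+1}-1<P_m$. Squaring gives $a_{m+1}<2P_{m+1}$. ∎

**Property 3.** $\displaystyle\prod_{m=1}^{M-1}\frac{a_m}{b_m}\le\frac1{1-\ell^2}$.

*Proof.* From (14),
$$(h_m+g_m)(h_m-g_{m+1})=h_m^2-1,\qquad\frac{h_m+g_m}{h_m-g_{m+1}}=\frac{1-g_m^2}{1-g_{m+1}^2}.$$
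Since $h_{m-1}\ge h_m$, the ratio of the numerators in (17) is at most $(h_{m-1}^2-1)/(h_m^2-1)$. The first identity then gives
$$\frac{a_m}{b_m}\le\frac{h_{m-1}+g_{m-1}}{h_m-g_{m+1}}.$$
Multiplying and telescoping with the second identity,
$$\prod_{m=1}^{M-1}\frac{a_m}{b_m}\le\frac1{1-g_M^2}\cdot\frac{h_0-g_1}{h_{M-1}+g_{M-1}}.$$
The last factor is at most $1$ by (16), and $g_M<\ell$. ∎

By Property 2, for $1\le m<M$ there are angles $\beta_m,\varphi_m\in(0,\pi/2)$ with
$$\cos\beta_m=\frac{b_m}{2P_m},\qquad P_m+e^{\mathrm i\beta_m}=P_{m+1}e^{\mathrm i\varphi_m}.\tag{18}$$
The next property makes the branches of the web merge, which keeps its size polynomial.

**Property 4.** *Let $Q=\lceil384\pi\rho^3(hM)^4\rceil$. The $h_m$ can be chosen so that every $\varphi_m$ is an integer multiple of $2\pi/Q$.*

*Proof.* The angle $\varphi_m$ depends only on $h_0,\dots,h_m$, and does so continuously. Fix $h_0,\dots,h_{m-1}$ and let $x=h_m$ vary over $H_m$. Then
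$$P_{m+1}^2=F(x)\triangleq\frac{(w_m+x)(1+g_mx)}{g_m+x}.$$
Let $\bar x$ be the midpoint of $H_m$. The function $(g_m+x)(F(x)-F(\bar x))$ is a quadratic with leading coefficient $g_m$ that vanishes at $\bar x$. Its values at the two endpoints of $H_m$ therefore sum to $g_m\kappa^2/2$. Since $g_m\ge1/(2h)$ and $g_m+x\le3h$, at one endpoint
$$F(x)-F(\bar x)\ge\frac{\kappa^2}{24h^2}=\frac1{96(hM)^4}.$$
By (18), over the attained range of $\beta_m$,
$$\left|\frac{d(P_{m+1}^2)}{d\beta_m}\right|\le2\rho,\qquad\frac{d\varphi_m}{d\beta_m}=\frac{1+P_m\cos\beta_m}{P_{m+1}^2}\ge\frac1{\rho^2}.$$
Thus $\varphi_m$ sweeps a closed interval of length at least $1/(192\rho^3(hM)^4)\ge2\pi/Q$. The values $h_1,\dots,h_{M-1}$ can now be chosen in turn. ∎

*Proof of Lemma 4.* The root is $(1,0)$. Each vertex $(m,\psi)$ with $m<M$ is joined to the two vertices $(m+1,\psi\pm\varphi_m)$, with angles taken modulo $2\pi$. By Property 4, each level has at most $Q$ vertices. Since $M\le\rho^2$ and $hM<\rho^2/\ell$, the total is $O((\rho/\ell)^{13})$.

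Consider the placement $X_{(m,\psi)}=P_me^{\mathrm i\psi}$. By (18), all of its edges have length $1$. For $v$ on level $m$, put $x_v=X_v/g_m$, so that $g_m|x_v|^2=w_m$. For an edge $vv'$ between levels $m$ and $m+1$, (10) and (15) give
$$1=g_mg_{m+1}|x_v-x_{v'}|^2+1-g_mg_{m+1}.$$
Hence $|x_v-x_{v'}|=1$. Let $Z_v$ be the nearest-point projection of $g_Mx_v$ onto the disk $\{|z|\le P_M\}$. Projection does not increase distances, so the edges of $Z$ have length at most $g_M<\ell$. Moreover, $|Z_v|<\rho$, and $Z=X$ on the rim.

Let $y$ be as in the lemma, put $d=y-X$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. For an edge from $v$ to a vertex $v'$ on the next level, let $e=X_{v'}-X_v$. Since $|e|=1$ and $|y_{v'}-y_v|\le1$,
$$\langle e,d_v\rangle\ge\langle e,d_{v'}\rangle.\tag{19}$$

It is claimed that, for every $v$ on level $m$ and every unit vector $f$ with $\langle f,X_v\rangle=a_m/2$,
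$$\langle f,d_v\rangle\ge-\eta\prod_{k=m}^{M-1}\frac{a_k}{b_k}.\tag{20}$$
On the rim this follows from $|d_v|\le\eta$. Suppose it holds on level $m+1$, and let $e_\pm$ be the edge vectors from $v$ to its two successors $v_\pm$. These vectors are symmetric about the direction of $X_v$, and
$$\langle e_\pm,X_v\rangle=b_m/2,\qquad\langle e_\pm,X_{v_\pm}\rangle=a_{m+1}/2.$$
Because $a_m>b_m>0$, the direction $f$ lies between $e_+$ and $e_-$. Thus $f=c_+e_++c_-e_-$ with $c_\pm\ge0$, and taking inner products with $X_v$ gives $c_++c_-=a_m/b_m$. Applying (19), and then the induction hypothesis to $e_\pm$ at $v_\pm$, proves (20).

At the root, $X_v=1$ and $a_1=2$, so $f=1$ is allowed. Inequality (20) and Property 3 give (13). ∎
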